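# Optimal Regret Rates for Expected Improvement under Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free Bayesian optimization with expected improvement (EI) when the objective on $[0,1]^d$ is drawn from the Matérn-$\nu$ prior that the algorithm uses. Published rates for EI with these kernels are polynomial. We show that, for every $\nu$ and $d$, unmodified EI almost surely has simple regret at most $\exp(-cn^{2\nu/(2\nu+d)})$ for all large $n$. For $d>2\nu$ the same rate holds in expectation, and no policy can improve on it except through the constant $c$. In this range, EI matches the Bayes-optimal policy once its budget is multiplied by a constant. For $d\le2\nu$ we obtain expected regret $\exp(-\sqrt n/\mathrm{polylog}\,n)$, which at $d=2\nu$ is optimal up to the logarithmic factor.

## 1 Introduction

Engineering design, the calibration of simulators and the configuration of algorithms all require maximizing a function that is expensive to evaluate. When the function is computed by deterministic code, evaluations are exact, and the main question is where to place them.

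Bayesian optimization answers this question with a Gaussian process (GP) prior. The prior determines an optimal policy for each budget, but computing that policy requires a dynamic program over all future observations. Expected improvement (EI) replaces the dynamic program by a single step of lookahead (Močkus et al., 1978; Jones et al., 1998). It has no exploration parameter, does not use the budget, and is a standard default in practice.

The theory of EI has mostly treated a fixed objective in the reproducing kernel Hilbert space (RKHS) of the prior. For Matérn kernels, Bull (2011) proved the rate $n^{-\min(\nu,1)/d}$ up to logarithms, and Vazquez and Petit (2026) obtained the minimax rate $n^{-\nu/d}$. Draws from the prior almost surely lie outside the RKHS. For such draws, Vazquez and Bect (2010) proved consistency, and Wang et al. (2025) gave polynomial error bounds.

Much faster rates are known for specially designed algorithms. For smooth priors, de Freitas et al. (2012) proved nearly exponential convergence of a branch-and-bound method, with constants depending on the sampled function. For Brownian motion, Calvin et al. (2017) obtained arbitrarily high polynomial rates, and Grill et al. (2018) reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations on average. These results leave open how fast EI converges under its own prior, and how much it loses by looking only one step ahead.

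This paper answers both questions for $d>2\nu$. Writing $R_n$ for the simple regret, we show that
$$
\mathbb E[R_n^{\rm EI}]=\exp\big(-\Theta(n^{\frac{2\nu}{2\nu+d}})\big),
\qquad
\inf_{\pi}\mathbb E[R_n^{\pi}]=\exp\big(-\Theta(n^{\frac{2\nu}{2\nu+d}})\big).
$$
Unlimited lookahead therefore saves at most a constant factor in evaluations. For $d=2\nu$ it saves at most a polylogarithmic factor. For $d<2\nu$ we prove the displayed upper bound almost surely, but our bound in expectation is weaker and does not establish optimality.

Section 2 describes the model and the algorithm. Section 3 gives the bounds on expected and realized regret. Section 4 gives the lower bound and its consequences, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem setting

Let $\mathcal S=[0,1]^d$, and let $f\sim\mathcal{GP}(0,k)$ have continuous paths. An algorithm selects points $x_1,x_2,\ldots\in\mathcal S$ sequentially and observes each $f(x_t)$ exactly. Define
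$$
f^\star=\max_{x\in\mathcal S}f(x),\qquad m_t=\max_{i\le t}f(x_i),\qquad R_t=f^\star-m_t .
$$

**Assumption 1 (Matérn spectrum).** The kernel is $k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\omega)\,d\omega$. For some $\nu>0$, the function $\hat k(\omega)(1+|\omega|^2)^{\nu+d/2}$ is bounded above and below by positive constants.

This covers Matérn kernels with any smoothness, variance and length scales. Put
$$
\kappa=\frac d\nu,\qquad \alpha=\frac{2\nu}{2\nu+d}=\frac1{1+\kappa/2}.
$$

Let $\mathcal F_t$ be generated by the first $t$ evaluations, and write $\mathbb P_t,\mathbb E_t$ for conditioning on it. Under $\mathbb P_t$, the process $f$ is Gaussian with mean and variance
$$
\mu_t(x)=k_t(x)^\top K_t^{-1}(f(x_i))_{i\le t},\qquad
\sigma_t^2(x)=k(x,x)-k_t(x)^\top K_t^{-1}k_t(x),
$$
where $k_t(x)=(k(x_i,x))_{i\le t}$ and $K_t=(k(x_i,x_j))_{i,j\le t}$. The expected improvement and its maximum are
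$$
\mathrm{EI}_t(x)=\mathbb E_t[(f(x)-m_t)_+],\qquad I_t=\max_{x\in\mathcal S}\mathrm{EI}_t(x).
$$

> **Algorithm 1: Expected improvement**
>
> **Require:** kernel $k$ and fixed distinct points $x_1,\ldots,x_{n_0}$, with $n_0\ge1$.
> 1. Evaluate $f$ at $x_1,\ldots,x_{n_0}$.
> 2. For $t=n_0,n_0+1,\ldots$, choose $x_{t+1}\in\arg\max_x\mathrm{EI}_t(x)$ and observe $f(x_{t+1})$.

Ties may be broken by any measurable rule. EI vanishes at evaluated points and is positive elsewhere, so no point is repeated. Throughout, $c,C>0$ depend only on $k$, $d$ and the initial design, and may change between occurrences. We write $\bar\Phi$ for the standard normal upper tail.

## 3 Improved regret bound

Analyses of optimistic algorithms impose a confidence event on which every evaluation is nearly optimal at the scale of its uncertainty. EI has no confidence parameter with which to enforce this. It can refine an inferior peak while a better one remains hidden, and an expected-regret bound must account for the evaluations lost in this way.

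We use local confidence statements about $f^\star$, allow them to fail, and count the failures. Replacing a horizon-wide event by local events is also the device used by Mandl and Kekkonen (2026) for time-varying GP-UCB. Here a failure ends a block of rounds. Blocks that contain expensive searches end only after correspondingly unlikely changes in the posterior.

### 3.1 Expected regret without an exploration parameter

**Theorem 1 (Expected regret of EI).** *Under Assumption 1, Algorithm 1 satisfies, for all $n\ge\max(n_0,3)$,*
$$
\mathbb E[R_n]\le
\begin{cases}
C\exp(-c\,n^{\alpha}), & d>2\nu,\\[2pt]
C\exp\big(-c\,n^{1/2}(\log n)^{-C}\big), & d\le2\nu.
\end{cases}
$$

The proof is in Appendix C. For a target accuracy $e^{-L}$, it has three parts.

First, call a dyadic cube of side $h$ near-optimal if it contains a point within $h^\nu$ of the maximum value. With probability $1-e^{-L}$, there are only $O(L)$ such cubes across the first $O(L)$ scales.

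Second, we measure the remaining regret by
$$
\rho_t=\big(\mathbb E_t\sqrt{R_t}\big)^2 .
$$
The fractional moment limits the influence of unlikely hidden peaks. The cube count implies $I_t\ge\rho_t/(L\,\mathrm{polylog}\,L)$. Evaluations with posterior standard deviation below $\rho_t$ can then be counted through the progress they make.

Third, consider evaluations whose standard deviation is between $e^D\rho_t$ and $e^{2D}\rho_t$. A determinant argument bounds their number by $O(LD^{\kappa/2})$ per block, and a martingale argument bounds the number of blocks by $O(L/D)$. Summing over dyadic $D\le O(L)$, and treating small $D$ separately, gives
$$
O\big(L^{1+\kappa/2}+L^2\,\mathrm{polylog}\,L\big)\tag{1}
$$
evaluations in total. The first term dominates exactly when $d>2\nu$.

### 3.2 Realized regret in every dimension

The second term in (1) protects against many rare failures within one run. It can be removed when the failure probability need not be exponentially small.

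**Theorem 2 (Realized regret of EI).** *Under Assumption 1, for every $\nu>0$ and $d\ge1$, there is a deterministic $c>0$ such that Algorithm 1 almost surely satisfies*
$$
R_n\le\exp(-c\,n^\alpha)\qquad\text{for all sufficiently large }n.
$$

The proof is in Appendix D.

## 4 Optimal rates and the value of lookahead

### 4.1 A lower bound for all policies

A general policy may be randomized, may know its budget $n$, and may recommend an unevaluated point $\hat x$. Its regret is $R_n^\pi=f^\star-f(\hat x)$.

**Proposition 3 (Lower bound).** *Under Assumption 1, every policy satisfies $\mathbb E[R_n^\pi]\ge\exp(-Cn^\alpha)$ for all $n\ge1$.*

The proof, in Appendix E, balances the probability of a nearly flat function against that of a peak between the evaluated points. Combining it with Theorem 1 gives the following comparison.

**Corollary 4 (Constant-factor optimality).** *If $d>2\nu$, there is an integer $A$, independent of $n$, such that*
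$$
\mathbb E[R^{\rm EI}_{An}]\le\inf_\pi\mathbb E[R_n^\pi]\qquad\text{for all }n\ge1.
$$
*If $d=2\nu$, the same holds with $An$ replaced by $\lceil An\log^A(n+2)\rceil$.*

The constant-factor statement covers Matérn-$1/2$ for $d\ge2$, Matérn-$3/2$ for $d\ge4$, and Matérn-$5/2$ for $d\ge6$. The logarithmic version covers $d=1,3,5$, respectively.

### 4.2 Comparison with previous rates

The rate $n^{-\nu/d}$ of Vazquez and Petit (2026) is a worst case over an RKHS ball, so it does not conflict with the faster average-case rate here. The bound of de Freitas et al. (2012) holds at fixed confidence with sample-dependent constants, and does not give a rate in expectation. Proposition 3 concerns expectation only, and we do not claim that the pathwise rate in Theorem 2 is optimal.

The closest earlier analysis is that of Grill et al. (2018). They use the Brownian meander to bound the expected number of near-optimal grid points, and then analyze a tuned bisection algorithm. Proposition B.1 gives an exponential tail for the corresponding count, for every $\nu$ and $d$, without a Markov property.

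## 5 Conclusion

We showed that EI converges at a stretched-exponential rate under every Matérn prior. When $d>2\nu$, its expected regret has the optimal order on the logarithmic scale, and planning further ahead saves only a constant factor in evaluations.

Several questions remain. For $d<2\nu$, our bounds place the exponent of $n$ in the expected-regret rate between $1/2$ and $\alpha$. Closing this gap appears to require showing that many competing peaks cannot recur in many different blocks. The dependence of the constants on $d$ and the effect of estimating the kernel are also not addressed here.

## Appendix A. Kernel geometry

A *cube of level $j\ge0$* is a closed dyadic cube of side $2^{-j}$ in $\mathcal S$. A *tree* is a finite set of such cubes that contains $\mathcal S$ and is closed under taking parents. Put $\lambda_j=2^{-j\nu}$. For $r>0$, let $\operatorname{lev}(r)$ be the largest $j\ge0$ with $\lambda_j\ge r$, or $0$ if there is none. In both cases,
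$$
\lambda_{\operatorname{lev}(r)}\le2^\nu r.\tag{2}
$$

Regard $L^2(\hat k(\omega)\,d\omega)$ as a real Hilbert space, and let $\phi(x)=e^{i\omega\cdot x}$. Then $k(x,x')=\langle\phi(x),\phi(x')\rangle$. Let $\phi_t(x)$ be the component of $\phi(x)$ orthogonal to $\phi(x_1),\ldots,\phi(x_t)$. The posterior covariance is $\langle\phi_t(x),\phi_t(x')\rangle$. Let $p$ be the number of monomials of degree at most $\lfloor\nu\rfloor$ in $d$ variables.

**Lemma A.1 (Local approximation).** *Let $Q$ be a cube of level $j$.*

1. *There is a Hilbert-valued polynomial $P_Q$ of degree at most $\lfloor\nu\rfloor$ with $\|\phi(x)-P_Q(x)\|\le C\lambda_j$ on $Q$.*
2. *If $\lambda_j\le2^{\nu+2}g$ and $0<\delta\le g$, then $\{x\in Q:\sigma_t(x)\le g\}$ can be partitioned into at most $(Cg/\delta)^{\kappa+p}$ sets of diameter at most $\delta$ in the metric $\|\phi_t(x)-\phi_t(x')\|$.*

*Proof.* Let $h=2^{-j}$. For $|\omega|\le1/h$, define $P_Q$ by the Taylor polynomial of $e^{i\omega\cdot x}$ at a corner of $Q$. Set it to zero at the other frequencies. The squared error is at most
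$$
C\int_{|\omega|\le1/h}(h|\omega|)^{2\lfloor\nu\rfloor+2}\,\hat k+\int_{|\omega|>1/h}\hat k\ \le\ Ch^{2\nu}.
$$

For the second claim, divide $Q$ into at most $C(g/\delta)^\kappa$ subcubes on which the error in the first claim is at most $\delta/4$. On each subcube, project the polynomial orthogonally to $\phi(x_1),\ldots,\phi(x_t)$. At points with $\sigma_t\le g$, its values lie in a ball of radius $2g$ in a space of dimension at most $p$. Partition this ball into $(Cg/\delta)^p$ sets of diameter at most $\delta/2$. ∎

The next lemma compares two bounds on a Gram determinant, as in DeVore et al. (2013). The upper bound uses a barycentric spanner (Awerbuch and Kleinberg, 2008) in each cube. Write $s_t=\sigma_t(x_{t+1})$.

**Lemma A.2 (Counting evaluations).** *Let $\mathcal T$ be a tree, let $\zeta\ge1$, and let $\mathcal U$ be a finite set of times. Suppose that for each $t\in\mathcal U$, the point $x_{t+1}$ lies in a cube of $\mathcal T$ whose level $j$ satisfies $\lambda_j\le\zeta s_t$. Then $|\mathcal U|\le C\zeta^\kappa|\mathcal T|$.*

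*Proof.* Let $K\ge\max(1,\|\phi(0)\|)$ also exceed $p+1$ times the constant in Lemma A.1(1). Add to $\mathcal T$ all descendants within $\lceil\nu^{-1}\log_2(2K\zeta)\rceil$ generations. The resulting tree $\mathcal T'$ has size at most $C\zeta^\kappa|\mathcal T|$. Assign each $x_{t+1}$ to a cube of $\mathcal T'$ that contains it and whose level $i_t$ satisfies $s_t\ge2K\lambda_{i_t}$.

Let $V$ be the volume spanned by $\{\phi(x_{t+1})\}_{t\in\mathcal U}$. Gram–Schmidt in chronological order gives
$$
V\ge\prod_{t\in\mathcal U}s_t\ge\prod_{t\in\mathcal U}2K\lambda_{i_t}.
$$

Now process $\mathcal T'$ from the leaves upward. At a cube of level $j$, collect the points assigned to it and those passed up by its children. Among their monomial vectors in $\mathbb R^p$, choose a basis of their span with maximal volume. By Cramer's rule, every other collected vector is a combination of this basis with coefficients in $[-1,1]$. By Lemma A.1(1), the feature vector of each nonbasis point is then within $K\lambda_j$ of the span of the features of the basis points.

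Retire the nonbasis points at level $j$, and pass up the at most $p$ basis points. Retire the points left over at the root last, also at level $0$.

Let $e_t$ be the level at which $x_{t+1}$ retires. Gram–Schmidt in reverse order of retirement gives $V\le\prod_tK\lambda_{e_t}$. Each cube passes up at most $p$ points, so $\sum_t(i_t-e_t)\le p|\mathcal T'|$. Comparing the two bounds yields $2^{|\mathcal U|}\le2^{\nu p|\mathcal T'|}$. ∎

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. For $Q=2^{-j}(l+[0,1]^d)$, put $\psi_Q(x)=\psi(2^jx-l)$. At each point, at most $3^d$ functions of a given level are nonzero.

**Lemma A.3 (Independent components).** *There is $a_0\in(0,1]$ such that, in distribution,*
$$
f=\bar f+a_0\sum_{j\ge0}\lambda_jZ_j,\qquad Z_j=\sum_{Q\text{ of level }j}\xi_Q\psi_Q,\tag{3}
$$
*where the $\xi_Q$ are independent standard normals and $\bar f$ is an independent continuous centered Gaussian process.*

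*Proof.* Let $\vartheta$ be a finitely supported signed measure and let $h=2^{-j}$. Apply the embedding $H^d\subset C^0$, rescaled to each grid cube of side $h$, to the function $y\mapsto\int\psi((x-y)/h)\,d\vartheta(x)$. Summing over cubes and using Plancherel's identity gives
$$
\sum_{Q\text{ of level }j}\Big(\int\psi_Q\,d\vartheta\Big)^2\le Ch^d\int(1+h|\omega|)^{2d}|\hat\psi(h\omega)|^2|\hat\vartheta(\omega)|^2\,d\omega .
$$
Multiply by $h^{2\nu}$ and sum over $j$. Since $\hat\psi$ decays faster than every power, the result is at most
$$
C\int(1+|\omega|)^{-2\nu-d}|\hat\vartheta|^2\le C\int\hat k\,|\hat\vartheta|^2 .
$$
For small $a_0$, the kernel $k$ minus the covariance of the series is therefore positive semidefinite. Take it as the covariance of $\bar f$. The increment variances of $\bar f$ are bounded by those of $f$, so it has a continuous version. The series converges uniformly almost surely, because $\mathbb E\|Z_j\|_\infty\le C\sqrt{1+j}$. ∎

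## Appendix B. Number of near-optimal cubes

A cube $Q$ of level $j$ is *near-optimal* if $\max_Qf\ge f^\star-\lambda_j$. Let $N_j$ be the number of such cubes. The near-optimal cubes of level at most $J$ form a tree.

**Proposition B.1 (Near-optimal cubes).** *For all integers $J\ge1$ and all $v\ge1$,*
$$
\mathbb P\Big\{\sum_{j=0}^JN_j>C(J+v)\Big\}\le e^{-v}.
$$

*Proof.* Use (3), and put $F_j=\bar f+a_0\sum_{i<j}\lambda_iZ_i$. Fix an integer $K\ge1$.

**Step 1 (oscillation on trees).** We use a union bound of the kind used for lattice animals (Cox et al., 1993). For $Q$ of level $j$, let $M_r(Q)$ be the maximum of $|\xi_{Q'}|$ over cubes $Q'$ of level $j+r$ such that $\psi_{Q'}$ is not identically zero on $Q$. Then
$$
\sup_Q|f-F_j|\le\lambda_jO_Q,\qquad O_Q:=3^d\sum_{r\ge0}\lambda_rM_r(Q).
$$
We have $\mathbb EM_r(Q)\le C\sqrt{1+r}$. For fixed $r$, each coefficient appears in at most $3^d$ of these maxima. Hence, for a fixed tree of size $K$, the sum $\sum_QO_Q$ has mean at most $CK$ and is $C\sqrt K$-Lipschitz in $\xi$.

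There are at most $2^{2^dK}$ trees of size $K$. By Gaussian concentration, there is a constant $A_1$ such that, with probability at least $1-e^{-K}$, all of them satisfy $\sum_QO_Q\le A_1K$.

**Step 2 (a fixed barrier).** Fix $m\in\mathbb R$ and put $A_2=2+2A_1$. Call a cube $Q$ of level $j\le J$ *active* if $\max_QF_j\ge m-A_2\lambda_j$. We claim that, uniformly in $m$,
$$
\mathbb P\{f^\star\le m\text{ and at least }K/2\text{ cubes are active}\}\le Ce^{-cK}.\tag{4}
$$

Let $M$ be a constant integer chosen below. Group the cubes by their level modulo $M$ and their spatial index modulo $3$. This gives $3^dM$ groups. Fix a group, and select its first $K'=\lceil K/(2\cdot3^dM)\rceil$ active cubes, or all of them if there are fewer. Here cubes are ordered by level and then lexicographically.

For a selected cube $Q$ of level $j$, let $y_Q$ be the lexicographically first maximizer of $F_j$ on $Q$. Both the selection and $y_Q$ are determined by $\bar f$ and the coefficients of levels below $j$. Define
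$$
G_Q=\sum_{r<M}\lambda_rZ_{j+r}(y_Q),\qquad G'_Q=\sum_{r\ge M}\lambda_rZ_{j+r}(y_Q).
$$
If $f^\star\le m$, then $G_Q+G_Q'\le A_2/a_0$ for every selected $Q$.

Selected cubes of the same level involve disjoint sets of coefficients. Given the earlier levels, their $G_Q$ are independent centered normals of variance at least one. They are determined before the next level of the group is reached.

Call $Q$ *successful* if $G_Q>A_2/a_0+1$. This has conditional probability at least $\pi_0=\bar\Phi(A_2/a_0+1)$. Iterated conditioning gives
$$
\mathbb E\exp\big(\tfrac{\pi_0}2\#\text{selected}-\#\text{successful}\big)\le1 .
$$
Thus the probability that $K'$ cubes are selected and at most $\pi_0K'/4$ succeed is at most $e^{-\pi_0K'/4}$.

For each fixed $r$, revealing the levels in order also gives $\mathbb E\exp\sum_Q|Z_{j(Q)+r}(y_Q)|\le e^{CK'}$, where $j(Q)$ is the level of $Q$ and $C$ does not depend on $M$. Put $\theta_M=\sum_{r\ge M}\lambda_r$. Jensen's inequality gives
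$$
\mathbb E\exp\Big(\theta_M^{-1}\sum_Q|G_Q'|\Big)\le e^{CK'}.
$$
Choose $M$ so that $\pi_0/(4\theta_M)\ge C+1$. Then $\sum_Q|G'_Q|\ge\pi_0K'/4$ has probability at most $e^{-K'}$.

When $f^\star\le m$, every successful cube has $|G_Q'|>1$. So $f^\star\le m$ and the selection of $K'$ cubes together force one of these two exceptional events. A union bound over the groups proves (4).

**Step 3 (the random barrier).** By Borell–TIS, $|f^\star|\le C\sqrt v$ with probability at least $1-e^{-v}/3$. Round $f^\star$ up to a multiple $m$ of $\lambda_J$. On this event, $m$ has at most $C\sqrt v\,2^{J\nu}$ possible values.

If $\sum_{j\le J}N_j\ge K$, there is a tree of exactly $K$ near-optimal cubes of level at most $J$. On the event of Step 1, at least half of them have $O_Q\le2A_1$, and these are active for $m$. Therefore
$$
\mathbb P\Big\{\sum_{j\le J}N_j\ge K\Big\}\le\tfrac13e^{-v}+e^{-K}+C\sqrt v\,2^{J\nu}e^{-cK}.
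$$
Taking $K$ to be a large constant multiple of $J+v$ completes the proof. ∎

## Appendix C. Expected regret bound

Fix a sufficiently large $L$, and set
$$
J=\Big\lceil\frac{L+3}{\nu\log2}\Big\rceil,\qquad H=\lceil L^{3+\kappa}\rceil,\qquad T=H\wedge\inf\{t\ge n_0:\rho_t\le e^{-L}\}.
$$
Then $\lambda_J\le e^{-L}/16$. By Proposition B.1, there is a constant $C_1$ such that
$$
\mathcal G=\Big\{\sum_{j\le J}N_j\le C_1L\Big\}
$$
has probability at least $1-e^{-L}$.

Call a time $t$ *regular* if $\mathbb P_t(\mathcal G)\ge7/8$. By the maximal inequality for nonnegative martingales, all times are regular with probability at least $1-8e^{-L}$. Define
$$
w_j(t)=\mathbb E_t[N_j\mathbf 1_{\mathcal G}].
$$
Always $\sum_{j\le J}w_j(t)\le C_1L$, and at regular times $w_j(t)\ge7/8$.

### C.1 A lower bound on the expected improvement

When $\rho_t>e^{-L}$, define
$$
j_t=\operatorname{lev}(\rho_t/16)\le J,\qquad
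\Omega_t=\sum_{j\le j_t}(\lambda_{j_t}/\lambda_j)^{1/8}\,w_j(t)\le C_1L .
$$

**Lemma C.1 (Improvement and remaining regret).** *There is a constant $C_2$ such that, at every regular time with $\rho_t>e^{-L}$,*
$$
I_t\ge\frac{\rho_t}{\Omega_t(\log L)^{C_2}}\ge\frac{\rho_t}{W},\qquad W:=C_1L(\log L)^{C_2}.
$$

*Proof.* Work under $\mathbb P_t$ and omit the time index, except in $j_t$. Put $r_0=\rho/16$ and $Y=r_0/I$. Suppose, for a contradiction, that
$$
Y>\Omega(\log L)^{C_2}/16.\tag{5}
$$
In particular, $Y$ exceeds any given constant when $L$ is large. Choose a quantile $q$ with $\mathbb P(R>q)\le1/8\le\mathbb P(R\ge q)$, and fix $r\ge\max(r_0,q)$.

Let $U=f-\mu$ and $G=m+r-\mu$. Since $\mu-m\le I\le r/2$, we have $G\ge r/2$. The event $R\ge r$ requires $U(x)\ge G(x)$ for some $x$. Divide $\mathcal S$ into the shells
$$
A_g=\{x:g\le G(x)<2g\},\qquad g=r/2,\ r,\ 2r,\ldots
$$

**Step 1 (cubes meeting a shell).** Let $j=\operatorname{lev}(4g)\le j_t$. At most $4w_j$ cubes of level $j$ meet $A_g$. This is immediate if $j=0$.

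Otherwise, choose a point $x\in A_g$ in each such cube. With probability at least $1/2-1/8-1/8=1/4$, the events $f(x)\ge\mu(x)$, $R\le q$ and $\mathcal G$ all hold. In that case $f^\star-f(x)\le q+2g\le4g\le\lambda_j$, so the cube is near-optimal. Summing over the cubes proves the count.

By (2) and the definition of $\Omega$, this count is at most $C\Omega(g/r_0)^{1/8}$.

**Step 2 (exceedance in one cube).** Put $y=g/I\ge Y/2$ and $u=\log y$. Define $z$ by $\bar\Phi(z)=u/y$, so that $4\le z\le\sqrt{2u}$. For every $x$,
$$
I\ge\mathrm{EI}(x)\ge(\mu(x)+z\sigma(x)-m)\,\bar\Phi(z).
$$
On $A_g$ this gives
$$
z\sigma(x)\le G(x)+g/u\le(1+1/u)G(x),\tag{6}
$$
and in particular $\sigma(x)\le g$.

Fix a cube $Q$ from Step 1. By Lemma A.1(2), we can partition $Q\cap A_g$ into at most $Cu^C$ pieces of posterior diameter at most $\delta=g/u^2$. In each piece, choose $x_0$ with $G(x_0)$ within $g/u$ of the infimum of $G$ on that piece.

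Dudley's entropy bound and Lemma A.1(2) bound the expected supremum of $U(x)-U(x_0)$ on the piece by $C\delta\sqrt{\log u}\le\delta u/2$. By Borell–TIS, this supremum exceeds $\delta u=g/u$ with probability at most $e^{-u^2/8}\le1/y$.

Outside that event, $U\ge G$ somewhere on the piece implies $U(x_0)\ge(1-2/u)G(x_0)$. By (6) and the Mills ratio bounds, the latter has probability at most
$$
\bar\Phi\big(z(1-3/u)\big)\le\bar\Phi(z-6/z)\le C\bar\Phi(z)=Cu/y.
$$
Hence $U\ge G$ somewhere on $Q\cap A_g$ with probability at most $C(\log y)^C/y$.

**Step 3 (summing the shells).** Since $y=Yg/r_0$, Steps 1 and 2 give
$$
\mathbb P(R\ge r)\le C\Omega\sum_g\Big(\frac g{r_0}\Big)^{1/8}\frac{\log^C(Yg/r_0)}{Yg/r_0}
\le\frac{C\Omega(\log Y)^C}{Y}\Big(\frac{r_0}r\Big)^{3/4}.
$$
These constants do not depend on $C_2$. The function $(\log Y)^C/Y$ is eventually decreasing, and $\Omega\le C_1L$. So for large enough $C_2$, (5) implies
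$$
\mathbb P(R\ge r)\le\tfrac1{16}(r_0/r)^{3/4}\qquad\text{for all }r\ge\max(r_0,q).
$$
If $q\ge r_0$, taking $r=q$ contradicts the choice of $q$. The bound therefore holds for all $r\ge r_0$. Integrating it gives $\mathbb E\sqrt R\le3\sqrt{r_0}$, and so $\rho\le9\rho/16$, a contradiction. ∎

### C.2 Stages and blocks

For $a\le t$, let $\rho_{a,t}=(\mathbb E_t\sqrt{R_a})^2$. The process $\sqrt{\rho_{a,t}}$ is a nonnegative martingale in $t$. Moreover, $\rho_{a,t}$ is nonincreasing in $a$, and $\rho_{a,t}\ge m_t-m_a$.

An interval of times is a *$\Lambda$-block* if $\rho_{a,t}\le\Lambda\rho_a$ for all $a\le t$ in the interval. Subintervals of a $\Lambda$-block are again $\Lambda$-blocks.

Set $\tau_0=n_0$ and
$$
\tau_{i+1}=\inf\{t>\tau_i:\ \rho_t\le\rho_{\tau_i}/16\ \text{ or }\ \rho_{\tau_i,t}\ge256\rho_{\tau_i}\}.
$$
We call $[\tau_i,\tau_{i+1})$ a *stage*, and put $\rho_\infty=0$. Finally, let
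$$
\Lambda_0=2^{12},\qquad X_t=\min\{1,(m_{t+1}-m_t)/\rho_t\}.
$$

**Lemma C.2 (Stages and blocks).**

1. *On $\{\tau_i<\infty\}$, we have $\mathbb E_{\tau_i}[\rho_{\tau_{i+1}}^{1/4}]\le\frac34\rho_{\tau_i}^{1/4}$.*
2. *Each stage is a $\Lambda_0$-block. Within it, $\rho_{\tau_i}/16<\rho_t<256\rho_{\tau_i}$ and $\sum_tX_t\le1+\Lambda_0$.*
3. *If $\Lambda\ge H^4$ and $N\ge1$ is an integer, then with probability at least $1-\Lambda^{-N/4}$, the interval $[n_0,H]$ splits into at most $N$ $\Lambda$-blocks.*

*Proof.* For the first claim, let $M=(\rho_{\tau_i,\tau_{i+1}}/\rho_{\tau_i})^{1/2}$, with $M=0$ if the stage never ends. Optional stopping gives $\mathbb E_{\tau_i}M\le1$. The ratio $(\rho_{\tau_{i+1}}/\rho_{\tau_i})^{1/4}$ is at most $1/2$ unless $M\ge16$. In that case it is at most $\sqrt M\le M/4$. Taking expectations proves the claim.

For the second claim, the bounds on $\rho_t$ follow from the definition of a stage. For $a\le t$ in the stage,
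$$
\rho_{a,t}\le\rho_{\tau_i,t}<256\rho_{\tau_i}<\Lambda_0\rho_a.
$$
Also $m_t-m_{\tau_i}<256\rho_{\tau_i}$. Thus the terms $X_t$ other than the last sum to at most $\Lambda_0$.

For the third claim, extend each block for as long as possible. The starting times are stopping times. For each $a$, the maximal inequality gives $\mathbb P_a\{\sup_t\rho_{a,t}>\Lambda\rho_a\}\le\Lambda^{-1/2}$. Given the history at the start of a block, another block therefore starts by time $H$ with probability at most $H\Lambda^{-1/2}\le\Lambda^{-1/4}$. Iterate this bound $N$ times. ∎

For a $\Lambda$-block $B=[a,b]$, let $\mathcal T_B$ consist of $\mathcal S$ and all cubes of level $j\le J$ that contain some $x_{t+1}$ with $a\le t<b$ and
$$
m_t-f(x_{t+1})+16\Lambda\rho_t\le\lambda_j.\tag{7}
$$
This set is a tree.

**Lemma C.3 (The tree of a block).** *Almost surely, if $B=[a,b]$ is a $\Lambda$-block and $b$ is regular, then $\mathcal T_B$ has at most $2w_j(b)$ cubes of level $j$. In particular, $|\mathcal T_B|\le2C_1L$.*

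*Proof.* There are countably many intervals, so we may fix $a$ and $b$. Both the hypothesis and $\mathcal T_B$ are $\mathcal F_b$-measurable. Let $t\in B$ minimize $m_t+16\Lambda\rho_t$. Markov's inequality gives
$$
\mathbb P_b\{R_t>16\Lambda\rho_t\}\le\sqrt{\rho_{t,b}/(16\Lambda\rho_t)}\le1/4.
$$
So with $\mathbb P_b$-probability at least $5/8$, both $\mathcal G$ and $f^\star\le\min_{t\in B}(m_t+16\Lambda\rho_t)$ hold. On that event, (7) shows that every cube of $\mathcal T_B$ is near-optimal. Taking the conditional expectation of $N_j\mathbf 1_{\mathcal G}$ proves the claim. ∎

### C.3 Proof of Theorem 1

We count the times in $[n_0,T)$, and truncate all stages and blocks to this interval. Each event excluded below has probability at most $Ce^{-L}$.

We may assume that all times are regular. By Lemma C.2(1),
$$
\mathbb P\{\tau_i<T\}\le\mathbb P\{\rho_{\tau_i}>e^{-L}\}\le Ce^{L/4}(3/4)^i.
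$$
We may therefore also assume that there are at most $\lceil5L\rceil$ stages.

Call $t$ *upward* if $f(x_{t+1})\ge\mu_t(x_{t+1})$. These events are independent fair coin flips. By Hoeffding's inequality and a union bound, we may assume that at least a third of the first $N$ times are upward, simultaneously for all $N\ge18L$. Hence
$$
T-n_0\le18L+3\,\#\{t\in[n_0,T):t\text{ is upward}\}.\tag{8}
$$

**Step 1 (small variance).** Call $t$ *small* if $s_t\le\rho_t$. For such $t$, we claim that
$$
\mathbb E_tX_t\ge\tfrac17\min(1,I_t/\rho_t).\tag{9}
$$
Write $\Delta=m_{t+1}-m_t$ and $e_0=\mu_t(x_{t+1})-m_t$.

If $e_0\ge0$, then $\Delta\ge e_0+s_t\ge I_t$ with conditional probability $\bar\Phi(1)>1/7$. If $e_0<0$, integrate the inequality $\bar\Phi(z+1)\le e^{-1/2}\bar\Phi(z)$, valid for $z\ge0$. This gives $\mathbb E_t(\Delta-s_t)_+\le e^{-1/2}I_t$, and hence $\mathbb E_t\min(\Delta,\rho_t)\ge(1-e^{-1/2})I_t$. Both cases give (9).

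Since $X_t\in[0,1]$, the process $\exp\sum_t(\frac12\mathbb E_tX_t-X_t)$ is a supermartingale. This remains true if the sum is restricted to times whose inclusion is $\mathcal F_t$-measurable. For any such sum, with probability at least $1-e^{-v}$,
$$
\sum_t\mathbb E_tX_t\le2\sum_tX_t+2v.\tag{10}
$$
Sum over $t<T$ and take $v=L$. By Lemma C.2(2), the right side is at most $CL$. By (9) and Lemma C.1, there are at most $CWL\le L^2(\log L)^C$ small times.

**Step 2 (large variance).** For $l\ge1$, let $\Lambda_l=H^{2^{l+1}}$ and $D_l=\log\Lambda_l$. Divide the remaining times into classes:
$$
\text{class }0:\ \rho_t<s_t\le\Lambda_1\rho_t,\qquad
\text{class }l\ge1:\ \Lambda_l\rho_t<s_t\le\Lambda_{l+1}\rho_t.
$$
Since $s_t\le C$ and $\rho_t>e^{-L}$, a nonempty class $l\ge1$ has $D_l\le2L$.

Let $t$ belong to class $l\ge0$. Lemma C.1 and $W\le\Lambda_1$ give $I_t\ge s_t\Lambda_{l+1}^{-2}$. On the other hand, if $m_t-\mu_t(x_{t+1})=zs_t$ with $z\ge0$, then $I_t\le s_te^{-z^2/2}$. Thus $z\le2\sqrt{D_{l+1}}$. If $t$ is also upward, it follows that
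$$
m_t-f(x_{t+1})+16\Lambda_l\rho_t\le\zeta_ls_t,\qquad \zeta_l:=2^{16}+2\sqrt{D_{l+1}}.\tag{11}
$$

Suppose that such a time belongs to a $\Lambda_l$-block $B$ and is not its last time. We have $\operatorname{lev}(\zeta_ls_t)\le J$, because $s_t>e^{-L}$. By (11), a cube of this level containing $x_{t+1}$ belongs to $\mathcal T_B$. Inequality (2) and Lemmas A.2 and C.3 now give
$$
\#\{\text{upward times of class }l\text{ in }B\}\le1+C\zeta_l^\kappa L\le CLD_{l+1}^{\kappa/2}.\tag{12}
$$

**Step 3 (summing the classes).** For class $0$, use the stages as blocks. By (12), this class contributes at most $CL^2(\log L)^{\kappa/2}$ upward times.

For each of the $O(\log L)$ indices $l\ge1$ with $D_l\le2L$, apply Lemma C.2(3) with $N=\lceil8L/D_l\rceil\le10L/D_l$. Each application fails with probability at most $e^{-2L}$. By (12), these classes contribute at most
$$
CL^2\sum_{l\ge1:\,D_l\le2L}D_l^{\kappa/2-1}\le C\big(L^{1+\kappa/2}+L^2\log L\big),
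$$
since $D_{l+1}=2D_l$. Together with (8), this proves
$$
\mathbb P\{T>n(L)\}\le Ce^{-L},\qquad n(L):=C\big(L^{1+\kappa/2}+L^2(\log L)^C\big).
$$

For large $L$ we have $n(L)<H$. On $\{T<H\}$ we have $\rho_T\le e^{-L}$, so Markov's inequality at time $T$ gives
$$
\mathbb P\{T<H,\ R_T>e^{-L/2}\}\le e^{-L/4}.\tag{13}
$$
The regret is nonincreasing and bounded by $2\|f\|_\infty$, which is square integrable. Cauchy–Schwarz therefore yields $\mathbb E[R_n]\le Ce^{-L/8}$ for $n\ge n(L)$.

If $\kappa>2$, take $L=cn^\alpha$. If $\kappa\le2$, take $L=c\sqrt n(\log n)^{-C}$. Small values of $n$ are absorbed into the constant. ∎

## Appendix D. Realized regret (Proof of Theorem 2)

Keep the notation and events of Appendix C, and put $w_j^*=\sup_tw_j(t)$. With probability at least $1-C(\log L)^{-2}$, the following four statements also hold.

**(a)** *We have $\sum_{j\le J}w_j^*\le L(\log L)^3$.* Indeed, $w_j^*\le C_1L$, and the maximal inequality gives $\mathbb P\{w_j^*>y\}\le\mathbb E[N_j\mathbf 1_{\mathcal G}]/y$. Integrating and summing gives $\sum_j\mathbb Ew_j^*\le CL\log L$. Now apply Markov's inequality.

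**(b)** *The interval $B^*=[n_0,T)$ is a single $\Lambda_1$-block.* This is Lemma C.2(3) with $N=1$.

**(c)** *For each $j\le J$, at most $C\log L$ stages contain a time $t<T$ with $j_t=j$.* For $j\ge1$, every such stage starts with $\rho_{\tau_i}\in[c\lambda_j,C\lambda_j]$. Consider the first stage that starts in this range. By Lemma C.2(1), the stage $i$ places later starts at or above $c\lambda_j$ with probability at most $C(3/4)^i$. Sum over $i\ge C\log L$ and over $j$. For $j=0$, apply the same argument from $\tau_0$, using $\mathbb E\rho_{\tau_0}^{1/4}\le C$.

**(d)** *For each $j\le J$, inequality (10) holds with $v=2\log L$ for the times $t<T$ with $j_t=j$.* This follows from a union bound.

We now repeat the count. By (c), (d), (9) and Lemmas C.1 and C.2(2), the number of small times with $j_t=j$ is at most
$$
(\log L)^C\sum_{i\le j}(\lambda_j/\lambda_i)^{1/8}w_i^*.
$$
By (a), these bounds sum to at most $L(\log L)^C$.

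By (b), each class $l\ge1$ needs only one block. By (12), these classes together contain at most $CL^{1+\kappa/2}$ upward times.

It remains to treat class $0$. Discard the last time of each stage, which costs $O(L)$. Let $\mathcal U$ be the remaining upward times of class $0$. Let $\mathcal T$ consist of $\mathcal S$ and all cubes that contain some $x_{t+1}$, with $t\in\mathcal U$, and have level at most $\operatorname{lev}(\zeta_0s_t)$. Consider a cube of level $i\ge1$ contributed by time $t$.

- If $\lambda_i\ge(\zeta_0+16)\Lambda_1\rho_t$, then (11) and $s_t\le\Lambda_1\rho_t$ show that the cube belongs to $\mathcal T_{B^*}$, formed with $\Lambda=\Lambda_1$. There are at most $2C_1L$ such cubes.
- Otherwise, $\rho_t<\lambda_i<(\zeta_0+16)\Lambda_1\rho_t$, so $|j_t-i|\le C\log L$. By (c), at most $C(\log L)^2$ stages contribute to level $i$ in this way. By (11) and Lemma C.3, each contributes at most $2w_i^*$ cubes.

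Thus $|\mathcal T|\le L(\log L)^C$ by (a), and Lemma A.2 gives $|\mathcal U|\le L(\log L)^C$.

Substituting these counts into (8) gives $T\le CL^{1+\kappa/2}=CL^{1/\alpha}<H$. Together with (13), this shows
$$
\mathbb P\big\{R_{\lceil CL^{1/\alpha}\rceil}>e^{-L/2}\big\}\le C(\log L)^{-2}.
$$
These probabilities are summable along $L=2^i$. The Borel–Cantelli lemma and the monotonicity of $R_n$ complete the proof. ∎

## Appendix E. Lower bound (Proof of Proposition 3)

We use the small-ball estimate of van der Vaart and van Zanten (2011, Lemma 3). For the centered Gaussian process on $[0,1]^d$ with spectral density $(1+|\omega|^2)^{-\nu-d/2}$, it states that
$$
\mathbb P\{\|f\|_\infty\le\eta\}\ge\exp(-C\eta^{-d/\nu}),\qquad 0<\eta\le1.\tag{14}
$$
By rescaling and Anderson's inequality, (14) also holds under Assumption 1.

Condition on the internal randomness of the policy, and treat its recommendation as evaluation number $N=n+1$. Then $R_n^\pi\ge f^\star-m_N$.

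Choose the smallest $j$ with $2^{jd}>3^dN$. Some cube $Q$ of level $j$ has $\psi_Q(x_i)=0$ for all $i\le N$. Let $x^\circ$ be the center of the first such cube. The covariance decomposition in Lemma A.3 shows that every linear predictor of $f(x^\circ)$ from the values at these fixed locations has error variance at least $a_0^2\lambda_j^2$. Hence
$$
\sigma_N(x^\circ)\ge cN^{-\nu/d}.
$$

Let
$$
P=\mathbb P_N\{|f(x^\circ)|\le\eta\},\qquad P'=\mathbb P_N\{2\eta\le f(x^\circ)\le4\eta\}.
$$
Shifting a normal law of variance $\sigma^2$ by $3\eta$ gives a likelihood ratio with second moment $e^{9\eta^2/\sigma^2}$. By Cauchy–Schwarz, $P'\ge P^2\exp(-C\eta^2N^{2\nu/d})$. Jensen's inequality and (14) then give
$$
\begin{aligned}
\mathbb P\{R_n^\pi\ge\eta\}
&\ge\mathbb E\big[\mathbf 1_{\{m_N\le\eta\}}P'\big]\\
&\ge e^{-C\eta^2N^{2\nu/d}}\big(\mathbb E[\mathbf 1_{\{m_N\le\eta\}}P]\big)^2\\
&\ge\exp\big(-C\eta^2N^{2\nu/d}-C\eta^{-d/\nu}\big).
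\end{aligned}
$$
Take $\eta=N^{-\alpha\nu/d}$, so that $\eta^2N^{2\nu/d}=\eta^{-d/\nu}=N^\alpha$. It follows that $\mathbb E[R_n^\pi]\ge\eta\,e^{-CN^\alpha}\ge e^{-Cn^\alpha}$. ∎
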